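# Rounding Random Real Matrices to Random Contingency Tables

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We ask when a uniformly random contingency table can be obtained by rounding a uniformly random real matrix with the same row and column sums and with entries at least $-1/2$. For $n\times n$ tables, the rounding algorithm of Morris needs sums of order $n^{5/2}\log n$. We give a linear-time rule for arbitrary sums that are all at least $s$, where $n^{3/2}\le s\le n^{O(1)}$. Its output is within total variation distance $O(n^{3/2}/s)$ of uniform, and except with probability $O(n^{3/2}/s)$ it moves every entry by $O(1)$. We also show that the exponent $5/2$ is optimal for a class of translation-invariant schemes that includes Morris's, and that no rule which moves the entries of our real matrix by $O(1)$ can achieve an exponent below $5/4$.

## 1. INTRODUCTION

### 1.1. The Problem

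Let $I(r,c)$ be the set of $m\times n$ contingency tables, that is, nonnegative integer matrices, with row sums $r_1,\dots,r_m$ and column sums $c_1,\dots,c_n$. Let $K^+$ be the polytope of real matrices with the same sums and with all entries at least $-1/2$. Suppose that $Y$ is a uniformly random point of $K^+$. How large must the sums be before we can turn $Y$ into an almost uniform element of $I(r,c)$ by moving each entry a bounded distance?

### 1.2. Motivation

The volume test of Diaconis and Efron [8] compares an observed table with a uniform element of $I(r,c)$. To count tables they used a volume, corrected for edge effects by half a unit per cell. For $2\times2$ tables the correction is perfect: $K^+$ is an interval of length $|I(r,c)|$, and rounding each entry of $Y$ to the nearest integer gives an exactly uniform table.

For larger matrices this destroys the row and column sums. For example, the $3\times 3$ matrix whose entries are all $1/3$ rounds to zero. There are rounding methods which preserve the sums (see [10]), but they are not designed to preserve uniformity.

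Dyer, Kannan, and Mount [11], Kannan and Vempala [12], and Morris [13] sample from an enlarged polytope, round, and start again if the result is not a table. The weakest requirements obtained in this way are those of Morris:
$$r_i=\Omega(n^{3/2}m\log m),\qquad c_j=\Omega(m^{3/2}n\log n).$$
His rule places all the accumulated rounding error in the last row and column. It is natural to wonder whether these requirements reflect a real difference between random real and integer matrices, or only the choice of rule.

Later work does not settle this. Tables with arbitrary sums can now be sampled in polynomial time [14], but that algorithm runs an auxiliary Markov chain and gives no entrywise comparison with a real matrix. The asymptotic formulas of Canfield and McKay [7] and of Barvinok and Hartigan [3] concern the number of tables, for equal or "smooth" sums.

### 1.3. Results

Suppose that $n$ is large, that $r_i\ge\lambda n$ and $c_j\ge\lambda m$ for some $\lambda\ge\sqrt n$, and that $20\log(n\lambda)\le m\le n$. The sums may be arbitrarily unequal. We round $Y$ in $O(mn)$ arithmetic operations, without ever discarding it, and the result is within distance $O(\sqrt n/\lambda)$ of uniform (Theorem 3). Thus, for any fixed accuracy and $m$ at least a suitable multiple of $\log n$, it is enough that
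$$r_i=\Omega(n^{3/2}),\qquad c_j=\Omega(mn^{1/2}),$$
with constants depending on the accuracy. When $m,n,\lambda$ are polynomially related, every entry moves by $O(1)$ except with probability $O(\sqrt n/\lambda)$. Under the same assumptions on the sums, we also show that $\mathrm{vol}(K^+)=|I(r,c)|\exp(O(mn/\lambda^2))$ (Corollary 7).

For square tables, then, the exponent drops from $5/2$ to $3/2$. Our rule looks at the sizes of the entries as well as their fractional parts. In Section 4 we show that some departure from Morris's framework is necessary. If a rule commutes with integer translations, and is used as in [13] with a polytope whose facets are moved outward until every table has nearly full volume, then it needs sums of order $n^{5/2}$ to succeed with constant probability.

We also give examples showing that no bounded rounding of $K^+$ works for all sums above a threshold that is $o(n^{5/4})$. We do not know where between $5/4$ and $3/2$ the true exponent lies.

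## 2. THE ALGORITHM

Throughout, $C$ and the constants implied by $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ are absolute. In Sections 2 and 3 we assume that
$$\lambda\ge\lambda_0,\qquad 20\log(n\lambda)\le m\le n,\qquad r_i\ge\lambda n,\qquad c_j\ge\lambda m,\tag{1}$$
where $\lambda_0$ is a large absolute constant. Volumes are measured in the $(m-1)(n-1)$ *free* entries, those outside the last row and column.

A *line* is a row or a column, and $\ell_v$ is the number of cells in the line $v$. For a matrix $W$, let $L(W)$ be the vector, indexed by lines, that records each row sum and *minus* each column sum. Its coordinates add to zero, and a unit in cell $ij$ contributes $\mathbf e_i-\mathbf e_j$, where $\mathbf e_v$ is the unit vector of the line $v$.

For an integer vector $y$ whose coordinates add to zero, let $I(y)$ be the set of tables with $L(W)=y$, and let
$$F(y)=\log|I(y)|.$$
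We write $x$ for the vector corresponding to $(r,c)$. We call $y$ *large* if the sum it prescribes for each line $v$ is at least $\lambda\ell_v/2$.

Think of the cells as the edges of the complete bipartite graph on the lines. A *route* from a line $a$ to a different line $b$ is a simple path of length 2 if $a$ and $b$ are parallel, and of length 3 otherwise. We identify a route with the matrix $P$ that has $-1$ in each cell crossed from row to column, $+1$ in each cell crossed from column to row, and $0$ elsewhere. Then $L(P)=-\delta$, where $\delta=\mathbf e_a-\mathbf e_b$. We call such a vector $\delta$ a *move*, and write $\mathcal P_\delta$ for its set of routes.

The *weight* of a route at $W$ is the following product over its cells:
$$w_P(W)=\prod_{z\in P}\psi\big(W_z+\max(P_z,0)\big),\qquad \psi(t)=\frac{t}{t+\lambda}.$$
If $W$ is a table and $W+P$ has a negative entry, then $w_P(W)=0$.

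**Algorithm R.**

1. Let $W=\lfloor Y+\frac12\rfloor$, entrywise, and let $u=L(W)-x$.
2. Put $u_v$ *source* tokens on each line with $u_v>0$, and $-u_v$ *sink* tokens on each line with $u_v<0$. There are $T=\frac12\sum_v|u_v|$ of each kind. Order the two kinds independently and uniformly at random, as $a_1,\dots,a_T$ and $b_1,\dots,b_T$. Identifying tokens with their lines, let $\delta_t=\mathbf e_{a_t}-\mathbf e_{b_t}$.
3. For $t=1,\dots,T$, propose uniformly random routes $P\in\mathcal P_{\delta_t}$, accepting with probability $w_P(W)$, until one is accepted. Replace $W$ by $W+P$.
4. Output $X=W$.

To bound the running time, we stop and output the current matrix after $C_0mn$ proposals in all, where $C_0$ is a constant chosen below.

We first need to know that random tables have few small entries. The proof uses the random switching from Lemma 3 of [13]. Fix $\alpha>0$ with $2(4e^8\alpha)^{1/10}\le e^{-1}$. Call a table *good* if, in every line, at most a tenth of the entries are below $\alpha\lambda$.

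**Lemma 1.** *Suppose that $y$ prescribes a sum of at least $\lambda\ell_v/3$ for every line $v$, and let $W$ be uniform on $I(y)$. Then $\Pr(W_{ij}=0)\le C/\lambda$ for all $i,j$, and $\Pr(W\text{ is not good})\le 2ne^{-m}$.*

*Proof.* Fix a cell $ij$ and a set $S$ of other cells in row $i$. Let $r'$ and $c'$ be the sums prescribed for row $i$ and column $j$. Let $A_s$ be the set of tables in $I(y)$ with $W_{ij}=s$ and with all entries in $S$ below $\alpha\lambda$.

Given $W\in A_s$ with $s\le\lambda$, choose $k\ne i$ and $l\ne j$ with probability $W_{il}W_{kj}/((r'-s)(c'-s))$. Add 1 in cells $ij$ and $kl$, and subtract 1 in cells $il$ and $kj$. The result lies in $A_{s+1}$. The expected number of tables sent to a given $W'$ is at most
$$\sum_{k\neq i,\ l\ne j}\frac{(W'_{il}+1)(W'_{kj}+1)}{(r'-s)(c'-s)}\le\Big(1+\frac n{r'-s}\Big)\Big(1+\frac m{c'-s}\Big)\le e^{8/\lambda}.$$
Hence $|A_s|\le e^8|A_{s'}|$ for $s\le s'\le\lambda$. So, given that the entries in $S$ are below $\alpha\lambda$, each value $s\le\lambda/2$ of $W_{ij}$ has probability at most $2e^8/\lambda$.

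Taking $S=\emptyset$ proves the first claim. By induction, any $k$ given entries of a row are all below $\alpha\lambda$ with probability at most $(4e^8\alpha)^k$. Thus a given row violates the definition of a good table with probability at most $2^n(4e^8\alpha)^{n/10}\le e^{-n}$. For a column the bound is $e^{-m}$. ∎

Subtracting a unit from cell $ij$ shows that $\Pr(W_{ij}\ge1)=|I(y-\mathbf e_i+\mathbf e_j)|/|I(y)|$. Every move is a sum of at most two vectors $\pm(\mathbf e_i-\mathbf e_j)$, so Lemma 1 gives
$$|F(y')-F(y)|\le C/\lambda\qquad\text{if $y$ is large and }\|y'-y\|_1\le8.\tag{2}$$

**Lemma 2.** *Let $\lambda\ge\sqrt n$ and let $Y$ be uniform on $K^+$. Given $u$, the matrix produced by Step 1 is uniform on $I(x+u)$. Moreover $|u_v|\le\ell_v/2$, and for $s\ge0$,*
$$\Pr\big(|u_v|>C\sqrt{\ell_v}+s\big)\le2\exp(-s^2/2\ell_v).$$

*Proof.* Let $\mathcal E=Y-W$. Its entries lie in $[-\frac12,\frac12)$ and $u=-L(\mathcal E)$, so $|u_v|\le\ell_v/2$. Regard $\mathcal E$ as an element of the group of matrices modulo 1 with integer line sums. Under Haar measure $d\mathcal E$ on this group, the free entries are independent and uniform. The points of $K^+$ with a given $\mathcal E$ are exactly the matrices $W+\mathcal E$ with $W\in I(x-L(\mathcal E))$. This proves the first claim. It also shows that
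$$\mathrm{vol}(K^+)=\int|I(x-L(\mathcal E))|\,d\mathcal E,\tag{3}$$
and that the density of $\mathcal E$ is proportional to the integrand.

Fix rows $i\ne k$ and a column $j<n$. Add a number $t$ modulo 1 in cells $ij$ and $kn$, and subtract it in cells $in$ and $kj$. This preserves Haar measure and the entries $\mathcal E_{i1},\dots,\mathcal E_{i,j-1}$. By (2), it changes the density by a factor $1+O(1/\lambda)$. Hence the conditional mean of $\mathcal E_{ij}$, given those entries, is $O(1/\lambda)$.

Since $n/\lambda\le\sqrt n$, the tail bound for $u_i$ follows from the Azuma–Hoeffding inequality. Columns are treated in the same way. ∎

## 3. MAIN THEOREM

**Theorem 3.** *Suppose that (1) holds and $\lambda\ge\sqrt n$. Let $Y$ be uniform on $K^+$. Then Algorithm R uses $O(mn)$ arithmetic operations and random draws, and its output $X$ has the following properties.*

*(i) The total variation distance between the law of $X$ and the uniform distribution on $I(r,c)$ is at most $C\sqrt n/\lambda$.*

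*(ii) The expected number of cells in which $X_{ij}$ is not the integer nearest to $Y_{ij}$ is at most $Cn\sqrt m$.*

*(iii) With probability at least $1-C\sqrt n/\lambda$, we have $|X_{ij}-Y_{ij}|\le C\log\lambda/\log m$ for all $i,j$.*

Here is the idea, for $m=n$. A move $\delta$ multiplies the uniform density by a factor $1+g_\delta$, where $g_\delta$ has root mean square $O(1/(\lambda\sqrt n))$. There are about $n^{3/2}$ moves, so adding the errors would only give $n/\lambda$. However, the moves are made in random order, so what matters is the *average* of $g_\delta$ over the moves that might have been made last. The covariances of the $g_\delta$ turn out to be essentially the second differences of $F$. A concavity property of $F$ then makes the average smaller by a factor $\sqrt n$.

Deducing a variance bound from concavity has a continuous precedent in Bobkov and Ledoux's derivation of the Brascamp–Lieb inequality [4].

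The concavity comes from the theory of Lorentzian polynomials [5]. Brändén, Leake, and Pak [6, Section 4.3] show that
$$\prod_{i,j}\ \sum_{l=0}^k \xi_i^{\,l}\,\zeta_j^{\,k-l}$$
is denormalized Lorentzian. In particular, if $p(\cdot)$ denotes its coefficients and $\nu$ is an exponent vector of degree $kmn-2$, then the matrix $(p(\nu+\mathbf e_v+\mathbf e_w))_{v,w}$ has at most one positive eigenvalue. The passage to logarithms in the next lemma goes back to Bapat [1].

**Lemma 4.** *Let $\beta$ be an integer vector with coordinate sum $-2$, such that every $\beta+\mathbf e_v+\mathbf e_w$ prescribes positive line sums. Let $H(v,w)=F(\beta+\mathbf e_v+\mathbf e_w)$. Then $\sum_{v,w}t_vt_wH(v,w)\le0$ whenever $\sum_vt_v=0$.*

*Proof.* Let $M_{vw}=|I(\beta+\mathbf e_v+\mathbf e_w)|$. For large $k$ this is the matrix above, with $\nu=\beta+km\sum_j\mathbf e_j$ (the sum is over columns). So $M$ has positive entries and just one positive eigenvalue.

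Splitting off the Perron eigenvector, we can write $M_{vw}=h_vh_w(1-B_{vw})$ with $h>0$ and $B$ positive semidefinite. Since $B_{vv}<1$ for all $v$, we have $|B_{vw}|<1$, and
$$H(v,w)=\log h_v+\log h_w-\sum_{l\ge1}(B_{vw})^l/l.$$
The first two terms contribute nothing when $\sum t_v=0$. The entrywise powers of $B$ are positive semidefinite by the Schur product theorem. ∎

We next describe a single move. Write $\mathrm{avg}$ for the average over $P\in\mathcal P_\delta$, and let $d_\delta(W)=\mathrm{avg}\,w_P(W)$. In a good table, at least half of the routes in $\mathcal P_\delta$ avoid all entries below $\alpha\lambda$. Since $\psi\ge-3/\lambda$ on $[-2,\infty)$, it follows that
$$d_\delta(W)\ge d_0:=(\alpha/3)^3/4\tag{4}$$
for every real matrix $W$ within sup-distance 2 of a good table.

For the analysis, we *kill* the process if it is about to make a move $\delta$ from a table with $d_\delta(W)<d_0$. Ignoring the limit on proposals, a move then has the substochastic kernel
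$$Q_\delta(W,W+P)=\frac{w_P(W)}{|\mathcal P_\delta|\,d_\delta(W)}\quad\text{if }d_\delta(W)\ge d_0,$$
with $Q_\delta(W,\cdot)=0$ otherwise. For a table $W\in I(y)$, define
$$f_\delta(W)=\sum_{W'}Q_\delta(W',W),\qquad g_\delta(W)=\frac{|I(y)|}{|I(y+\delta)|}f_\delta(W)-1.$$
Thus $Q_\delta$ takes the uniform distribution on $I(y+\delta)$ to $1+g_\delta$ times the uniform distribution on $I(y)$.

For $\delta=\mathbf e_a-\mathbf e_b$, let $\omega_\delta=1/\ell_a+1/\ell_b$. Let $\pi_\delta(z)$ be the fraction of routes in $\mathcal P_\delta$ that use the cell $z$. Counting routes gives
$$\pi_\delta(z)\le4\Big(\frac{\mathbf 1\{z\in a\}}{\ell_a}+\frac{\mathbf 1\{z\in b\}}{\ell_b}+\frac1{mn}\Big).$$
Hence, for $\delta'=\mathbf e_{a'}-\mathbf e_{b'}$,
$$\langle\pi_\delta,\pi_{\delta'}\rangle:=\sum_z\pi_\delta(z)\pi_{\delta'}(z)\le C\Big(\frac1{mn}+\sum_{v\in\{a,b\}\cap\{a',b'\}}\frac1{\ell_v}\Big).\tag{5}$$
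Finally, let $\gamma=(n\lambda)^{-10}$ and
$$D_{\delta\delta'}(y)=F(y+\delta+\delta')-F(y+\delta)-F(y+\delta')+F(y).$$
The next lemma does not require $\lambda\ge\sqrt n$.

**Lemma 5.** *Let $y$ be large, let $\delta,\delta'$ be moves, and let $\mathrm E_y$ denote the average over $I(y)$. Then*
$$\mathrm E_y(g_\delta g_{\delta'})=\exp(D_{\delta\delta'}(y))-1+O\big(\lambda^{-2}\langle\pi_\delta,\pi_{\delta'}\rangle+\gamma\big),\tag{6}$$
$$|\mathrm E_y(g_\delta g_{\delta'})|+|D_{\delta\delta'}(y)|\le C\lambda^{-2}(\omega_\delta+\omega_{\delta'}).\tag{7}$$

*Proof.* Let $q_P=w_P/d_\delta$ on the region where (4) applies. On $[-2,\infty)$ we have $|\psi|\le1$, $|\psi'|\le C/\lambda$, and $|\psi''|\le C/\lambda^2$. When we differentiate $q_P$ with respect to $W_z$, the derivative falls either on $w_P$, which depends on $W_z$ only if $z\in P$, or on $d_\delta$, in which only a fraction $\pi_\delta(z)$ of the terms depend on $W_z$. Therefore $|q_P|\le C$ and
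$$|\partial_z\partial_{z'}q_P|\le C\lambda^{-2}\big(\mathbf 1\{z\in P\}+\pi_\delta(z)\big).\tag{8}$$

For a table $W$ within distance 1 of a good table, we have $f_\delta(W)=\mathrm{avg}\,q_P(W-P)$. Indeed, if $W-P$ has a negative entry, then $q_P(W-P)$ contains the factor $\psi(0)=0$. We use this formula to extend $f_\delta$ to real matrices within distance 1 of a good table. Since $\mathrm{avg}\,q_P\equiv1$,
$$f_\delta(W)-1=-\,\mathrm{avg}\int_0^1\sum_{z'\in P}P_{z'}\,\partial_{z'}q_P(W-sP)\,ds.$$
Differentiating and using (8) gives $|\partial_zf_\delta|\le C\lambda^{-2}\pi_\delta(z)$. Applying this to $\delta'$, we get, for good $W$,
$$\begin{aligned}\sum_{W'}Q_\delta(W',W)f_{\delta'}(W')&=\mathrm{avg}\,\big[q_P(W-P)f_{\delta'}(W-P)\big]\\&=f_\delta(W)f_{\delta'}(W)+O\big(\lambda^{-2}\langle\pi_\delta,\pi_{\delta'}\rangle\big).\end{aligned}\tag{9}$$

Now average over $W\in I(y)$. We always have $0\le f_\delta,f_{\delta'}\le mn$. By Lemma 1, the tables that are not good form a fraction at most $2ne^{-m}\le\gamma/(mn)^2$ of each of $I(y)$, $I(y+\delta)$, $I(y+\delta')$, and $I(y+\delta+\delta')$. By (2), these sets have sizes within a constant factor of each other. The kernels lose no mass at good tables.

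It follows that the left side of (9) has average $|I(y+\delta+\delta')|/|I(y)|+O(\gamma)$. In the same way, $\mathrm E_yg_\delta$ and $\mathrm E_yg_{\delta'}$ are $O(\gamma)$. Multiplying the averaged form of (9) by $|I(y)|^2/(|I(y+\delta)||I(y+\delta')|)$ gives (6).

Lemma 4, with $\beta=y-2\mathbf e_b$ and $t=\delta$, shows that $D_{\delta\delta}(y)\le0$. So (5) and (6) give $\mathrm E_yg_\delta^2\le C\lambda^{-2}\omega_\delta$. The Cauchy–Schwarz inequality now bounds the first term in (7), and then (6) bounds the second. ∎

We can now add up the errors. Let $\|u\|^2=\sum_vu_v^2/\ell_v$.

**Lemma 6.** *Let $\lambda\ge\sqrt n$, and let $u$ be an integer vector with coordinate sum zero and $|u_v|\le\lambda\ell_v/4$ for all $v$. Run the killed process of Steps 2 and 3 from a uniform element of $I(x+u)$. The resulting subprobability distribution is within $\ell_1$-distance $C\|u\|/\lambda$ of the uniform distribution on $I(x)$.*

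*Proof.* Assume $T\ge1$ and put $\kappa=\|u\|^2/T$. Each $a_t$ is a uniform source token and each $b_t$ is a uniform sink token. Also $(2T)^2\le\|u\|^2\sum_v\ell_v=2mn\|u\|^2$. Hence
$$\mathrm E\,\omega_{\delta_t}=\sum_v\frac{|u_v|}{T\ell_v}\le\kappa,\qquad\frac1{mn}\le\frac\kappa T.\tag{10}$$
After $t$ moves the table lies in $I(x_t)$, where $x_t=x+\sum_{s>t}\delta_s$. All vectors within distance 4 of an $x_t$ are large. Define
$$\Phi(t)=\mathrm EF(x_t),\qquad\Delta_t=\Phi(t-2)-2\Phi(t-1)+\Phi(t).$$

Let $S_t$ be the unordered set of tokens used in the first $t$ moves. Together with the current table, it forms a Markov chain, whose kernel we call $Q$. Let $\mu_t$ be the distribution under which $S_t$ has its true law and the table is uniform on $I(x_t)$. Since $Q$ is substochastic, the distance we want is at most $\sum_t\|\mu_{t-1}Q-\mu_t\|_1$.

Given $S_t$, the last move $\delta$ joins a uniform used source to an independent uniform used sink. So $\mu_{t-1}Q$ has density $1+\mathrm E(g_\delta(W)\mid S_t,W)$ with respect to $\mu_t$. By the Cauchy–Schwarz inequality,
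$$\|\mu_{t-1}Q-\mu_t\|_1\le\eta_t,\qquad\text{where }\ \eta_t^2=\mathrm E\,\mathrm E_{x_t}(g_\delta g_{\delta'}),$$
and $\delta'$ is a copy of $\delta$ that is independent of it given $S_t$.

With probability at most $2/t$, the moves $\delta$ and $\delta'$ share a token. Given this event, each token is still marginally uniform. By (7) and (10), the event therefore contributes $O(\kappa/(t\lambda^2))$ to $\eta_t^2$. For $t=1$ there is nothing more to estimate.

If no token is shared, then $(S_t,\delta,\delta')$ is distributed as $(S_t,\delta_t,\delta_{t-1})$. Since $x_t+\delta_{t-1}$ has the same law as $x_{t-1}$, the mean of $D=D_{\delta\delta'}(x_t)$ is $\Delta_t$. By (7) and $\lambda^2\ge n$,
$$e^D-1=D+O(m^{-2}\lambda^{-4})=D+O\big(1/(mn\lambda^2)\big).$$
Two distinct tokens of the same kind both lie on $v$ with probability at most $(u_v/T)^2$. So (5) and (10) give $\mathrm E\langle\pi_\delta,\pi_{\delta'}\rangle\le C\kappa/T$. Substituting in (6), we obtain
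$$0\le\eta_t^2=(1-1/t)^2\Delta_t+O\big(\kappa/(t\lambda^2)\big),\qquad2\le t\le T.\tag{11}$$

It remains to bound $\Delta_t$ from above. Condition on the two sets of tokens $\mathcal A=\{a_s:s\le t\}$ and $\mathcal B=\{b_s:s\ge t-1\}$. They determine
$$\beta=x+\sum_{s>t}\mathbf e_{a_s}-\sum_{s\ge t-1}\mathbf e_{b_s}.$$
With $H$ as in Lemma 4,
$$F(x_{t-2})-2F(x_{t-1})+F(x_t)=H(a_{t-1},a_t)-2H(a_t,b_{t-1})+H(b_{t-1},b_t).\tag{12}$$
The pairs $(a_{t-1},a_t)$ and $(b_{t-1},b_t)$ are independent samples without replacement from $\mathcal A$ and $\mathcal B$. If they were drawn with replacement, the right side of (12) would have nonpositive mean. This is Lemma 4, applied to the difference of the empirical distributions of $\mathcal A$ and $\mathcal B$.

Drawing from $\mathcal A$ without replacement adds to the mean exactly
$$\frac1{|\mathcal A|}\,\mathrm E\Big(H(a,a')-\tfrac12H(a,a)-\tfrac12H(a',a')\Big),\qquad(a,a')=(a_{t-1},a_t).$$
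The quantity in parentheses is zero if the two tokens lie on the same line. Otherwise it is $-\frac12$ times a second difference of $F$ along the move $\mathbf e_a-\mathbf e_{a'}$, so by (7) it is at most $C\lambda^{-2}(1/\ell_a+1/\ell_{a'})$. The same applies to $\mathcal B$.

We remove the conditioning and use (10). Together with the lower bound supplied by (11), this gives
$$|\Delta_t|\le\frac{C\kappa}{\lambda^2}\Big(\frac1t+\frac1{T-t+2}\Big).\tag{13}$$
By (11), $\eta_t^2$ satisfies the same bound. Hence $\sum_t\eta_t\le C\sqrt{\kappa T}/\lambda=C\|u\|/\lambda$. ∎

*Proof of Theorem 3.* By Lemma 2, we always have $T\le mn/2$, and $\mathrm Eu_v^2\le C\ell_v$. Thus $\mathrm ET\le Cn\sqrt m$. Each move changes at most three cells, so (ii) follows.

We also have $\mathrm E\|u\|^2\le Cn$. By Lemmas 2 and 6, the killed process ends within $\ell_1$-distance $C\sqrt n/\lambda$ of uniform. In particular, it is killed with probability at most $C\sqrt n/\lambda$. Until it is killed, each proposal is accepted with probability at least $d_0$. Take $C_0=\lceil1/d_0\rceil$. By Chernoff's bound, the probability of running out of proposals before finishing or being killed is at most $e^{-mn/8}\le1/\lambda$. This proves (i), and the running time is clear.

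By Lemma 2 and $n\le\lambda^2$, with probability at least $1-1/\lambda$ we have $|u_v|\le C\sqrt{\ell_v\log\lambda}$ for every $v$. Fix such a $u$ and the order of the tokens. Whatever has happened before, move $t$ of the killed process changes the cell $z=ij$ with probability at most $\pi_{\delta_t}(z)/d_0$. These bounds have sum
$$\sigma\le C\Big(\frac{|u_i|}n+\frac{|u_j|}m+\frac T{mn}\Big)\le C\sqrt{\frac{\log\lambda}m}.$$
So the cell is changed $k$ or more times with probability at most $(e\sigma/k)^k$. For $k=\lceil20\log\lambda/\log m\rceil$ we have $e\sigma/k\le m^{-1/4}$, because (1) makes $m$ large. The probability is then at most $\lambda^{-5}$. There are at most $\lambda^4$ cells, and (iii) follows. ∎

If $Y$ is only within distance $\epsilon$ of uniform, then $\epsilon$ must be added to the errors in (i) and (iii). Unlike the algorithm of [13], Algorithm R does not become more accurate with more running time. Its error bound is determined by the sums.

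The same estimates compare the number of tables with the volume.

**Corollary 7.** *Under the assumptions of Theorem 3, $\mathrm{vol}(K^+)=|I(r,c)|\exp(O(mn/\lambda^2))$.*

*Proof.* Let $\mathcal E$ have Haar measure, let $u=-L(\mathcal E)$, and let $G(u)=F(x+u)-F(x)$. By (3), the ratio to be estimated is $\mathrm Ee^{G(u)}$. By (2), changing one free entry of $\mathcal E$ changes $G$ by $O(1/\lambda)$. Jensen's inequality and the Azuma–Hoeffding bound on exponential moments therefore give
$$\log\mathrm Ee^G=\mathrm EG+O(mn/\lambda^2).$$

For fixed $u\neq0$, summation by parts and (13) give
$$\begin{aligned}G(u)&=T\big(\Phi(T-1)-\Phi(T)\big)+\sum_{t=2}^T(t-1)\Delta_t\\&=T\,\mathrm E\big(F(x+\delta_T)-F(x)\big)+O\big(\lambda^{-2}\|u\|^2\log n\big).\end{aligned}$$
Replacing $u$ by $-u$ replaces $\delta_T$ by $-\delta_T$. So (7) and (10) yield $|G(u)+G(-u)|\le C\lambda^{-2}\|u\|^2\log n$. Under Haar measure $u$ is symmetric and $\mathrm E\|u\|^2\le Cn$. Hence $|\mathrm EG|\le Cn\log n/\lambda^2\le Cmn/\lambda^2$. ∎

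Thus, for square tables, $\mathrm{vol}(K^+)\sim|I(r,c)|$ whenever the smallest sum divided by $n^2$ tends to infinity. The exponent 2 is best possible. When all sums equal $\lambda n$ and $n,\lambda\to\infty$, expanding the binomial coefficients in [7, Theorem 1] gives
$$\log\frac{\mathrm{vol}(K^+)}{|I(r,c)|}=(1+o(1))\frac{n^2}{24\lambda^2}+o(1).$$
In particular, Algorithm R works in a range where the volume is a poor estimate of the number of tables.

## 4. LOWER BOUNDS

In this section $m=n$, and $n$ is sufficiently large.

### 4.1. Translation-Invariant Rules

A *rounding rule* assigns to each real matrix $Y$ with sums $(r,c)$ a probability distribution $\rho(Y,\cdot)$, measurable in $Y$, on the integer matrices with those sums. It is *invariant* if $\rho(Y+Z,X+Z)=\rho(Y,X)$ for every integer matrix $Z$ with zero line sums.

Let $K'$ be a polytope of real matrices with sums $(r,c)$, defined by inequalities $Y_{ij}\ge-\beta_{ij}$, and put $\mathrm{vol}(X)=\int_{K'}\rho(Y,X)\,dY$. The algorithm of [13] has this form, and Lemma 1 of that paper ensures uniformity by making $\mathrm{vol}(X)$ close to 1 for every table.

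**Theorem 8.** *Suppose that every row and column sum equals $R\ge n$. Let $\rho$ be an invariant rule and let $K'$ be as above, with $\mathrm{vol}(X)\ge3/4$ for all $X\in I(r,c)$. Then a uniform point of $K'$ is rounded into $I(r,c)$ with probability at most $4\exp(-\Omega(n^{5/2}/R))$.*

*Proof.* The function $\mathcal E\mapsto\rho(X+\mathcal E,X)$ does not depend on $X$, and its integer translates add up to 1. It is therefore the density of a random matrix $\mathcal E$ with zero line sums, which has Haar measure modulo 1. Since $\mathrm{vol}(X)=\Pr(X+\mathcal E\in K')\le1$, the probability of success is at most $|I(x)|/\mathrm{vol}(K')$.

Let $B=\lfloor\mathcal E+\beta\rfloor$. For an integer matrix $X$ with sums $(r,c)$, we have $X+\mathcal E\in K'$ exactly when $X+B\ge0$. Summing over all such $X$ gives
$$\mathrm{vol}(K')=\mathrm E\,|I(x+L(B))|.$$
Applying the hypothesis to two tables with disjoint supports gives $\Pr(B\ge0)\ge1/2$.

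Each line sum of $B$ is within 1 of a constant minus a sum of $n-1$ independent uniform variables on $[0,1)$. By the central limit theorem, there is an integer $s=\Theta(\sqrt n)$ such that each line sum lies in $[0,s)$ with probability at most $1/20$. Let $k=\lfloor n/2\rfloor$. By Markov's inequality, with probability at least $\frac12-\frac2{10}>\frac14$, we have $B\ge0$ and at least $k$ rows and $k$ columns of $B$ have sum at least $s$.

Increasing the line sums cannot decrease the number of tables. Hence $\mathrm{vol}(K')\ge|I(x^*)|/4$, where $x^*$ is obtained by raising the first $k$ row sums and the first $k$ column sums by $s$.

We pass from $x$ to $x^*$ in $s$ rounds. In each round, for $p=1,\dots,k$ in turn, we raise the sums of row $p$ and column $p$ by 1. Such a step multiplies the number of tables by $1/\Pr(W_{pp}\ge1)$, where $W$ is a uniform table with the new sums.

Suppose $p\ge k/2$. By symmetry, the entries in the top left $p\times p$ block of $W$ have the same distribution, with mean at most $(R+s)/p$. Given all entries outside the top left $2\times2$ block, that block is uniform over at most $W_{11}+W_{12}+1$ possibilities, and at least one of them contains a zero. By Jensen's inequality,
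$$4\Pr(W_{pp}=0)\ge\mathrm E\,\frac1{W_{11}+W_{12}+1}\ge\frac1{1+2(R+s)/p}=\Omega(n/R).$$
There are $\Omega(n^{3/2})$ such steps, so $|I(x^*)|\ge|I(x)|\exp(\Omega(n^{5/2}/R))$. ∎

### 4.2. Arbitrary Rules

Our last result uses one heavy row and one heavy column. Such sums were considered by Barvinok [2] and by Dittmer, Lyu, and Pak [9] in connection with a phase transition in the corner entry.

**Theorem 9.** *Let $\lambda$ be an integer with $\lambda_0\le\lambda\le n^{1/4}$. Let $r_i=c_i=\lambda n$ for $i<n$, and let $r_n=c_n=2\lambda n^2$. For any coupling of a uniform $X\in I(r,c)$ and a uniform $Y\in K^+$, we have $X_{nn}-Y_{nn}=\Omega(n/\lambda)$ with probability at least $1-C\lambda^4/n$.*

*Proof.* We first allow any integer $\lambda\in[\lambda_0,n^3]$ and any $r_n=c_n\ge\lambda n^2$. For a cell $z=ij$, let $\delta_z=\mathbf e_i-\mathbf e_j$ and $\theta_z=F(x)-F(x-\delta_z)$. By (7), the second differences of $F$ at large vectors are $O(1/(n\lambda^2))$. So, for distinct cells $z,z'$ and integers $k,l\ge0$ with $k+l\le\lambda n/4$,
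$$\begin{aligned}\Pr(X_z\ge k,\ X_{z'}\ge l)&=\frac{|I(x-k\delta_z-l\delta_{z'})|}{|I(x)|}\\&=\exp\Big(-k\theta_z-l\theta_{z'}+O\Big(\frac{(k+l)^2}{n\lambda^2}\Big)\Big).\end{aligned}\tag{14}$$

The corner entry is always positive, so $\theta_{nn}=0$. Let $\theta=\theta_{1n}=\theta_{n1}$. Since $\delta_{11}+\delta_{nn}=\delta_{1n}+\delta_{n1}$, equation (14) gives
$$\theta_{11}=2\theta+O(1/(n\lambda^2)).$$
We have $\theta_{11}=O(1/\lambda)$ by (2). Also $\mathrm EX_{11}\le2\lambda$, so $\Pr(X_{11}\ge4\lambda)\le1/2$, and (14) gives $\theta_{11}=\Omega(1/\lambda)$. Thus $\theta_z=\Theta(1/\lambda)$ for every cell other than the corner.

Now sum (14) over $k$ and $l$, for two such cells. While $k+l$ is at most a small constant times $\lambda n$, the error in the exponent is at most half of $k\theta_z+l\theta_{z'}$. By monotonicity, the remaining terms contribute $e^{-\Omega(n)}$ in total. We obtain
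$$\mathrm EX_z+\tfrac12=\tfrac12\coth(\theta_z/2)+O(\lambda/n),\qquad\mathrm EX_z^2=O(\lambda^2),\qquad\mathrm{Cov}(X_z,X_{z'})=O(\lambda^2/n).$$

The sum of the first row shows that $\mathrm EX_{11}=\lambda+O(\lambda/n)$, so $\coth\theta=2\lambda+1+O(\lambda/n)$. Let $\tau=\frac12\tanh(\theta/2)=\Theta(1/\lambda)$, and note that $\frac12\coth(\theta/2)=\coth\theta-\tau$. Writing $S(X)=\sum_{i<n}(X_{in}+\frac12)$, we conclude that
$$\mathrm E\big(S(X)-(n-1)(2\lambda+1-\tau)\big)^2\le Cn\lambda^2.\tag{15}$$

Return to the sums in the statement, and let $M$ be an odd integer with $n^2\le M\le n^2+1$. The matrix $Y'=M(Y+\frac12)-\frac12$ is uniform on the polytope $K^+$ for sums of the kind just considered, with parameter $\lambda'$ given by $2\lambda'+1=M(2\lambda+1)$. Also $S(Y')=MS(Y)$.

By Theorem 3, we can couple $Y'$ with a uniform table $X'$ for these sums so that $|S(X')-S(Y')|\le Cn$, except with probability $O(1/n)$. By (15), the mean square distance of $S(X')/M$ from $(n-1)(2\lambda+1)$ is $O(n\lambda^2)$. Chebyshev's inequality now shows that, except with probability $O(\lambda^4/n)$,
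$$S(Y)\ge(n-1)(2\lambda+1-\tau/4)\qquad\text{and}\qquad S(X)\le(n-1)(2\lambda+1-3\tau/4).$$
These estimates do not depend on how $X$ and $Y$ are coupled. Since $X_{nn}-Y_{nn}=S(Y)-S(X)$, the theorem follows. ∎
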